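\documentclass[10pt,conference]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\Z{{\mathbb Z}}
\def\one{{\mathbf 1}}
\def\cF{{\mathcal F}}
\def\cK{{\mathcal K}}
\def\cL{{\mathcal L}}
\def\cT{{\mathcal T}}
\def\eps{\varepsilon}
\def\pf{\noindent\emph{Proof\/}: }
\def\eop{\hfill$\blacksquare$\medskip}

\begin{document}

\title{On the Optimal Period of Unconstrained Positions in Long Maximum Transition Run Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reserving a periodic set of positions for parity bits in the maximum transition run constraint MTR$(j)$ produces a periodic-finite-type shift (PFT). We ask which set of density $\rho$ gives the largest entropy. Let $K=j+1$. For $C/K\le\rho\le1-1/K$, where $C$ is an absolute constant that we do not compute, we prove that the optimum over all sets, periodic or not, is attained by a coding of a circle rotation or by time-sharing two such codings. This determines the tradeoff function of the constraint in that range. If moreover $K$ is large and $\rho\le1-3(\log_2K)/K$, the optimal period is a real number $K-\log_2(\rho K)+O(1)$ that varies continuously with $\rho$. Hence, for every large $j$, the tradeoff function is not piecewise linear, and sets of bounded period do not suffice to attain it.
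\end{abstract}

\section{Introduction}

The maximum transition run constraint MTR$(j)$ consists of the binary sequences with at most $j$ consecutive 1's. Up to exchanging the two symbols, it is the $(0,j)$ run-length limited shift, one of the basic shifts of finite type used in data storage \cite{LM}. Van Wijngaarden and Immink \cite{WI} proposed to combine such a constraint with error correction by leaving some positions \emph{unconstrained}, so that arbitrary parity bits can be written there.

When these positions recur periodically, one obtains a periodic-finite-type shift (PFT) in the sense of Moision and Siegel \cite{MS}, \cite{BCMS}. Manada and Kashyap \cite{MK}, who cite this construction as a source of PFT's, asked how the period affects the properties of a PFT. They found its effect on entropy hard to describe. For code design, the essential form of the question is an extremal one: which period, and which pattern within the period, give the largest entropy?

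The largest rate compatible with a density $\rho$ of unconstrained positions is called the \emph{tradeoff function} $f(\rho)$. Campello de Souza, Marcus, New and Wilson \cite{SMNW} gave a lower bound for MTR constraints that is tight in special cases. Poo, Chaichanavong and Marcus \cite{PCM} proved concavity and continuity, gave algorithms for bounding $f$, and found the largest feasible density. Poo and Marcus \cite{PM} obtained an upper bound from time-varying MTR constraints, and Louidor \cite{Lou} determined $f$ for a class of run-length limited constraints. To our knowledge, the tradeoff function of MTR$(j)$ has been determined only for the smallest values of $j$.

In this paper, we determine it for $C/K\le\rho\le1-1/K$, where $K=j+1$ and $C$ is an absolute constant. The upper limit is the largest feasible density. An optimal set has one run of unconstrained positions in each period, provided that the period is allowed to be a \emph{real} number. For large $K$, and away from the top of the range, this period is $K-\log_2(\rho K)+O(1)$ and passes through a continuum of values as $\rho$ varies. The constant $C$ is not computed, so these results concern large $j$.

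Section~\ref{background} contains the definitions. In Section~\ref{real}, we introduce sets with a real period, state the main theorem, and prove a convexity property. The passage from submodularity to rotations used there goes back to Aubry--Mather theory \cite{AL} and to Hajek \cite{Haj}; see \cite{BM} for optimal rotation codings in matrix products. Our task is to find coordinates in which the entropy has the required property. These coordinates describe only special sets, and Section~\ref{converse} shows that no other set does better. Section~\ref{periods} studies the optimal period.

\section{Basic Background on PFT's and Unconstrained Positions\label{background}}

Fix $K=j+1\ge2$. Intervals of positions are intervals of integers. A position can be filled arbitrarily exactly when it can be filled with a 1. For $U\subseteq\Z$, we therefore let $Z_q(U)$ be the number of binary words indexed by $[1,q]$ that equal 1 on $U$ and do not contain $1^K$. We call the elements of $U$ \emph{reserved positions} and those of $V=\Z\setminus U$ \emph{data positions}. The \emph{rate} of $U$ is $\lim_q q^{-1}\log_2Z_q(U)$, when the limit exists. Following \cite{PCM}, define
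$$
f(\rho)=\sup\,\limsup_{q\to\infty}\frac1q\log_2Z_q(U_q),
$$
where the supremum is over sequences of sets $U_q\subseteq[1,q]$ with $|U_q|/q\to\rho$. The domain of $f$ is $[0,1-1/K]$. Long words can be concatenated with a 0 between them. This operation, called \emph{time-sharing}, shows that $f$ is concave.

A \emph{PFT} of period $T$ is given by finite sets of words $\cF^{(0)},\ldots,\cF^{(T-1)}$. It consists of all shifts of those bi-infinite sequences in which no word of $\cF^{(i)}$ starts at a position congruent to $i$ modulo $T$. If $U$ has period $T$, take $\cF^{(i)}=\{1^K,0\}$ for $i\in U$ and $\cF^{(i)}=\{1^K\}$ otherwise. The entropy of this PFT is the rate of $U$.

It is convenient to measure what is lost to the constraint. For $U\subseteq[1,q]$, put
\begin{align*}
L_q(U)&=(q-|U|)\ln2-\ln Z_q(U),\\
g(\rho)&=(1-\rho-f(\rho))\ln2 .
\end{align*}
Let $\chi(m)=-\ln(1-2^{-m})$ for integers $m\ge1$, and extend $\chi$ to $[1,\infty)$ by linear interpolation. Constants implied by $O(\cdot)$ and $\asymp$ are absolute unless a subscript indicates otherwise.

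We use one result from discrete convex analysis. Let $\one$ be the all-ones vector, and let $\vee$, $\wedge$ and $\lfloor\cdot\rfloor$ act coordinatewise. For a function $G$ on integer vectors, define
$$
\widehat G(z)=\int_0^1G(\lfloor z+\phi\one\rfloor)\,d\phi .
$$

\begin{theorem}[see Murota, {\cite[Chapter 7]{Mur}}]\label{murota}
Suppose that $G:\Z^n\to\mathbb R\cup\{+\infty\}$ satisfies $G(z+\one)=G(z)$ and is submodular, that is, $G(z\vee z')+G(z\wedge z')\le G(z)+G(z')$. Then $\widehat G$ is convex.
\end{theorem}

\section{Sets with a Real Period $\omega$\label{real}}

Let $1/(1-\rho)\le\omega\le K$, and put
\begin{equation}\label{mur}
\mu=(1-\rho)\omega,\qquad r=K-\omega .
\end{equation}
The \emph{rotation set} $U(\rho,\omega,\phi)$ is the set whose data positions are the integers in
$$
\bigcup_{k\in\Z}\,(k\omega+\phi,\ k\omega+\phi+\mu].
$$
We compute its rate after translating the $k$th cluster of data positions by $-kK$.

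A \emph{chain} is an integer vector $z=(x_1,y_1,\ldots,x_n,y_n)$ with $x_{k+1}\le x_k\le y_k$. Its \emph{sizes} are $m_k=y_k-x_k+1$, and its \emph{thresholds} are $c_k=y_k-x_{k+1}+1$. A tuple of non-empty sets $S_k\subseteq[x_k,y_k]$ is \emph{admissible} if
$$
\min S_{k+1}\le\max S_k\qquad(1\le k<n).
$$
Let $Z(z)$ count the admissible tuples, and put
$$
E(z)=(\ln2)\sum_km_k-\ln Z(z).
$$
If $z$ is cut into two consecutive chains $z'$ and $z''$, then
\begin{equation}\label{add}
0\le E(z)-E(z')-E(z'')\le\ln2 .
\end{equation}
Indeed, inserting $x_{k+1}$ into $S_{k+1}$ repairs the condition at the cut, and this map is at most two-to-one.

For real $\mu\ge1$ and $r\ge0$, let $z_n(\mu,r)$ be the vector with $x_k=1-kr$ and $y_k=\mu-kr$. By (\ref{add}), there is a number $\Lambda(\mu,r)$ such that, for every $n$,
$$
0\le\Lambda(\mu,r)-\frac1n\widehat E(z_n(\mu,r))\le\frac{\ln2}n .
$$
Thus $\Lambda$ is continuous and can be computed to any accuracy. With $\mu,r$ as in (\ref{mur}), define
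$$
h(\rho,\omega)=1-\rho-\frac{\Lambda(\mu,r)}{\omega\ln2}.
$$

\begin{proposition}\label{achieve}
We have $f(\rho)\ge h(\rho,\omega)$. If $\omega$ is irrational, every $U(\rho,\omega,\phi)$ has density $\rho$ and achieves at least this rate. If $\omega$ is rational, the same is achieved by time-sharing at most two periodic sets $U(\rho,\omega,\phi)$.
\end{proposition}

\pf The translated clusters form the chains $\lfloor z_n(\mu,r)+\phi\one\rfloor$. Given an admissible tuple, write 0's exactly on the sets $S_k+kK$. Consecutive 0's are then at most $K$ apart, so $1^K$ does not occur.

For irrational $\omega$, cut a long chain into pieces of $n$ intervals. The phases of the pieces are equidistributed modulo 1, so by (\ref{add}) the value of $E$ per interval tends to $\Lambda(\mu,r)$. For $\omega=T/n$ with $T,n$ integers, the set has period $T$, and up to translation it takes at most two values as $\phi$ varies. Time-share them in the proportions in which they occur for $\phi\in[0,1)$.
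\eop

Our main result is that nothing better is possible.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, whenever $C/K\le\rho\le1-1/K$,
$$
f(\rho)=\max_{1/(1-\rho)\le\omega\le K}h(\rho,\omega).
$$
In the same range,
$$
1-\rho-f(\rho)\asymp2^{-(1-\rho)K}(\rho K)^{-\rho}.
$$
\end{theorem}

The proof is completed in Section~\ref{converse}. Here we treat the set $\cL_n$ of chains satisfying
$$
x_{k+1}\le x_k-2,\qquad y_{k+1}\le y_k-2\qquad(1\le k<n).
$$
Equivalently, $c_k\ge\max(m_k,m_{k+1})+2$.

\begin{lemma}\label{submod}
Let $e,e'$ be distinct coordinate vectors such that $z$, $z+e$, $z+e'$ and $z+e+e'$ lie in $\cL_n$. Then
$$
E(z+e)+E(z+e')-E(z)-E(z+e+e')\ge0 .
$$
Suppose further that $e,e'$ raise $x_i,x_{i+d}$, and that $m_k\le m$ and $x_k<y_{k+1}$ for all $k$. Then the left side is at least some $\delta>0$ that depends only on $d$ and $m$.
\end{lemma}

\pf For a uniformly chosen admissible $(S_1,\ldots,S_k)$, let $F_k(t)=\Pr(\max S_k\ge t)$, and set $F_0=1$. The law $\pi_k$ of $\min S_k$ is proportional to $2^{-p}F_{k-1}(p)$ on $[x_k,y_k]$, and
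\begin{equation}\label{rec}
F_k(t)=1-2^{t-y_k-1}\sum_{p<t}\pi_k(p)\qquad(t\le y_k).
\end{equation}
For $t\le y_k$, put $\psi_k(t)=1-(3/4)^{y_k+1-t}$, so that $\psi_k\le F_k$. Let $\cK_k$ be the cone of functions $D$ on $t\le y_k$ such that $D=0$ for $t\le x_k$ and $D/\psi_k$ is non-decreasing. It is generated by the functions that equal $\psi_k$ for $t\ge p_0$ and vanish elsewhere, where $x_k<p_0\le y_k$.

Let $e$ raise an endpoint of the $i$th interval, and mark quantities belonging to $z+e$ with a tilde. The proof rests on the following claim.

\smallskip\noindent
\emph{Claim\/}: If $z,z+e\in\cL_n$, then $D_k=\tilde F_k-F_k$ lies in $\cK_k$ for all $k\ge i$.

\smallskip\noindent
\underline{\emph{Proof of Claim\/}}: If $e$ raises $y_i$, then $D_i$ is a positive multiple of the non-decreasing function $1-F_i$, so $D_i\in\cK_i$.

In every other case $y=y_k$ is unchanged. Write $\tilde\pi_k(p)-\pi_k(p)=2^{-p}\tau(p)$, and put $\eta(p)=(3/4)^{y+1-p}$ and $\kappa=1-\frac23\eta$. Then
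$$
D_k(t)=2^{-y}\sum_{p=t}^y2^{t-1-p}\tau(p),\quad
\psi_k(t)=\sum_{p=t}^y2^{t-1-p}\kappa(p).
$$
The following condition implies $D_k\in\cK_k$:
\begin{itemize}
\item[$(*)$] for some $p_0$, we have $\tau\le0$ below $p_0$, while $\tau/\kappa$ is non-negative and non-decreasing on $[p_0,y]$.
\end{itemize}
Indeed, for $t\ge p_0$, the ratio $2^yD_k(t)/\psi_k(t)$ is the average of $\tau/\kappa$ over $[t,y]$ with weights $2^{-p}\kappa(p)$, so it is non-decreasing. For $t\le p_0$, the function $D_k(t)=-2^{t-y-1}\sum_{p<t}2^{-p}\tau(p)$ is non-negative and non-decreasing, and it vanishes for $t\le x_k$.

Suppose that $k=i$ and $e$ raises $x_i$. Then $\tau(x_i)<0$, and $\tau$ is a positive multiple of $F_{i-1}$ above $x_i$. For $s=y-p\ge1$, (\ref{rec}) gives
$$
\frac{F_{i-1}(p+1)}{F_{i-1}(p)}\ge1-2^{-s-2}\ge1-\frac16\Big(\frac34\Big)^s\ge\frac{\kappa(p+1)}{\kappa(p)} .
$$
So $(*)$ holds.

Now let $k>i$. On $[x_k,y_k]$, the function $\tau$ is a positive multiple of $D_{k-1}-\bar DF_{k-1}$, where
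$$
\bar D=\sum_p\pi_k(p)D_{k-1}(p)/F_{k-1}(p).
$$
This expression is linear in $D_{k-1}$, so by induction we may take $D_{k-1}$ to be a generator of $\cK_{k-1}$. Its cutoff satisfies $p_0\ge x_k+3$. Since $\psi_{k-1}\le F_{k-1}$ and $\pi_k(p+1)\le\pi_k(p)/2$ for $p\ge x_k$, we have $\bar D\le1/8$. Below $p_0$ we have $\tau\le0$. From $p_0$ on, $D_{k-1}-\bar DF_{k-1}$ equals
$$
(1-\bar D)\kappa+\big(\tfrac23(1-\bar D)-b\big)\eta+\bar D(1-F_{k-1}),
$$
where $b=(3/4)^{y_{k-1}-y}\le9/16<\frac23\cdot\frac78$. Each of the three terms, divided by $\kappa$, is non-negative and non-decreasing. So $(*)$ holds, and the claim follows.

\smallskip
We may assume that $e'$ belongs to the $l$th interval with $l\ge i$, and that $e'$ raises $y_i$ if $l=i$. We must show that adding $e$ to $z$ does not decrease $Z(z+e')/Z(z)$. Let $R_k(p)$ count the admissible $(S_k,\ldots,S_n)$ with $\min S_k=p$.

If $e'$ raises $x_l$, then
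\begin{equation}\label{xtest}
\frac{Z(z+e')}{Z(z)}=1-\frac{R_l(x_l)}{\sum_pF_{l-1}(p)R_l(p)},
\end{equation}
and $D_{l-1}\ge0$ gives the result.

If $e'$ raises $y_l$, apply the claim to the chain $z+e'$, and let all notation refer to that chain. Then
$$
1-\frac{Z(z)}{Z(z+e')}=\frac{F_l(y_l)\sum_pR_{l+1}(p)}{\sum_pF_l(p)R_{l+1}(p)} .
$$
(For $l=n$ the right side is just $F_l(y_l)$, and we are done.) Adding $e$ increases the numerator by a relative amount of at least $D_l(y_l)$. By the claim, $D_l(p)\le4D_l(y_l)F_l(p)$, and $D_l(p)=0$ for $p\le x_l$. The terms with $p>x_l$ make up at most $1/8$ of the denominator, because any subset of $[x_{l+1},x_l]$ can be added to a set $S_{l+1}$ with minimum above $x_l$. So the relative increase of the denominator is at most $D_l(y_l)/2$, as required.

Finally, assume the additional hypotheses. We have $D_i(x_i+1)\ge2^{-m}$. For $k>i$,
\begin{align*}
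D_k(x_k+1)&=2^{x_k-y_k}\pi_k(x_k)\,\bar D/(1+\bar D),\\
\bar D&\ge\pi_k(x_{k-1}+1)\,D_{k-1}(x_{k-1}+1).
\end{align*}
On their intervals, $\pi_k$ and $R_l/\sum_pR_l(p)$ are at least $2^{-m-1}$. Hence $D_{l-1}(x_{l-1}+1)$, and with it the increase in (\ref{xtest}), is bounded below in terms of $d$ and $m$.
\eop

\begin{proposition}\label{convex}
(a) $\Lambda$ is convex on $\{\mu\ge1,\ r\ge2\}$.

(b) $\Lambda$ is not affine on any segment in $\{2\le r\le\mu-2\}$ along which $r$ varies.

(c) Let $(m_k,c_k)$ be a periodic sequence with $m_k\ge1$ and $c_k\ge\max(m_k,m_{k+1})+2$. Let $\mu$ and $\mu+r$ be the means of $m_k$ and $c_k$. For the chains with these sizes and thresholds, the limiting value of $E$ per interval is at least $\Lambda(\mu,r)$.
\end{proposition}

\pf Consider a lattice defined by integer bounds on differences of coordinates, where some real vector satisfies all the bounds strictly. Any two of its elements $z\le z'$ are joined by unit steps within the lattice. Otherwise, at some stage, every coordinate still to be raised would be blocked by another such coordinate, giving a cycle of tight bounds. Applying this to the paths from $z\wedge z'$ to $z$ and to $z'$, and summing over the resulting grid, we see that submodularity need only be checked on unit squares.

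Thus $E$, extended by $+\infty$ outside $\cL_n$, satisfies the hypotheses of Theorem~\ref{murota}. Since $z_n(\mu,r)$ is affine in $(\mu,r)$, (a) follows. In (c), the average of the index shifts of the chain over one period is a translate of $z_n(\mu,r)$, so (c) follows from the convexity of $\widehat E$.

For (b), choose an integer $d\ge1$ such that $dr$ crosses an integer in the interior of the segment. Choose an integer $m$ exceeding $\mu+1$ throughout the segment. By Lemma~\ref{submod}, the function
$$
E(z)-\frac\delta2\sum_k(x_k-x_{k+d})^2
$$
is submodular on the part of $\cL_n$ where $m_k\le m$ and $x_k<y_{k+1}$. Therefore $\Lambda(\mu,r)-\frac\delta2Q(dr)$ is convex on the segment, where $Q$ is the linear interpolation of $t^2$ between integers. As $Q(dr)$ has a corner, $\Lambda$ cannot be affine.
\eop

\section{Optimality of Rotation Sets\label{converse}}

We now consider an arbitrary $U\subseteq[1,q]$ with $Z_q(U)>0$. Let
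$$
N(t)=|V\cap(t,t+K]|\ge1 .
$$
Starting from any $v_1\in V$, define the \emph{greedy blocks}
$$
B_k=V\cap(v_k,v_k+K],\quad v_{k+1}=\max B_k,\quad m_k=|B_k| .
$$
A pair $(s,s')\in B_k\times B_{k+1}$ is \emph{far} if $s'-s>K$, and \emph{near} otherwise. If $s$ and $s'$ are the $a$th and $a'$th smallest elements of their blocks, the \emph{span} of the pair is $m_k-a+a'$.

Choose non-empty sets $S_k\subseteq B_k$ independently and uniformly. We say that \emph{link} $k$ \emph{fails} if $(\max S_k,\min S_{k+1})$ is far. The probability of this is
\begin{equation}\label{pk}
p_k=e^{\chi(m_k)+\chi(m_{k+1})}\sum_{\text{far pairs}}2^{-1-\text{span}} .
\end{equation}
Let $P(I)$ be the probability that no link in the set $I$ fails, and write $P$ when $I$ contains all links.

We use the same terms for the intervals of a chain, where $(s,s')$ is far if $s'>s$, that is, if its span exceeds $c_k$. For a chain, $E=\sum_k\chi(m_k)-\ln P$. The next lemma applies in both settings.

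\begin{lemma}\label{links}
(a) If all links of $I$ precede all links of $I'$, then $P(I\cup I')\le P(I)P(I')$. Also, weighting the law of $S_1$ by a non-increasing function of $\min S_1$ cannot increase $P$.

(b) If all failure probabilities are at most $\eps\le1/8$, then
$$
P(I\cup\{k\})\ge P(I)\big(1-p_k/(1-4\eps)\big).
$$
\end{lemma}

\pf Given $\min S_k=p$, the variable $\max S_k$ has the law of $\max(S\cup\{p\})$, where $S$ is a uniform subset of the block. It is therefore stochastically increasing in $p$. By Chebyshev's sum inequality, a non-increasing function of $\min S_k$ and a non-decreasing function of $\max S_k$ have non-positive covariance. Conditioning on $S_k$, for $k=\min I'$ or $k=1$, gives (a).

Part (b) is the usual induction from the local lemma \cite{EL}. Link $k$ is independent of the family of links other than $k$ and $k\pm1$. By induction on $|I|$, each of its neighbours in $I$ fails with probability at most $2\eps$, given that the non-neighbours in $I$ do not fail.
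\eop

Put 1's on $U$ and independent fair bits on $V$. Let $A_t$ be the event that each window $(s,s+K]$ with $-2K\le s\le t$ contains a 0. For $t>-2K$, put $\ell_t=-\ln\Pr(A_t\mid A_{t-1})$. Then $\ell_t=0$ on $U$, and padding words with 0's shows that
\begin{equation}\label{total}
\sum_{-2K<t\le q+2K}\ell_t\le L_q(U)+O_K(1).
\end{equation}

\begin{lemma}\label{ell}
(a) For $t\in V$, we have $\ell_t\ge2^{-1-N(t)}$.

(b) For greedy blocks $B_1,\ldots,B_n$ with $v_1\ge0$,
$$
\sum_{v_1<t\le v_n}\ell_t\ge\sum_{k=2}^n\chi(m_k)-\ln P .
$$
\end{lemma}

\pf The event $A_{t-1}\setminus A_t$ occurs if $A_{t-K-1}$ occurs, bit $t$ is 0, and the next $K$ bits are 1. These three events are independent and $A_{t-K-1}\supseteq A_{t-1}$, which gives (a).

For (b), let $S_k$ be the set of 0's in $B_k$. On $A_{v_n}$, all $S_k$ are non-empty and no link fails. Conditioning on $A_{v_1}$ makes $S_1$ non-empty, weights its law by a non-increasing function of $\min S_1$, and does not affect later blocks. Now apply Lemma~\ref{links}(a).
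\eop

We first settle the highest densities, where the answer is explicit.

\begin{proposition}\label{high}
Let $m\ge1$ be an integer with $(m+1)^22^{m+3}\le K$. For $m\le\mu\le m+1$, put $\omega=K+1-\mu$ and $\rho=1-\mu/\omega$. Then
$$
f(\rho)=h(\rho,\omega)=1-\rho-\frac{\chi(\mu)}{\omega\ln2}.
$$
\end{proposition}

\pf Here $r=\mu-1$, so $y_{k+1}=x_k$ in $z_n(\mu,r)$. No link can fail, and $\Lambda(\mu,r)=\chi(\mu)$. It remains to bound $f$ from above.

Put $\Delta=\chi(m)-\chi(m+1)$ and $b=(\chi(m)+m\Delta)/(K+1)$. The hypothesis gives $b\le4^{-m-1}/(m+1)$. The convex function
$$
\zeta(n)=\chi(n)+n\Delta-b(K+1)
$$
vanishes at $m$ and $m+1$, and its second difference at $n$ is at least $2^{-n-1}$. So $\zeta(n)\ge2^{-m-2}d(n)$, where $d(n)$ is the distance from $n$ to $\{m,m+1\}$.

Cover $[1,q]$ by greedy blocks, starting from $v_1=0$. We claim that
\begin{multline*}
\tfrac12\zeta(m_k)+\tfrac12\zeta(m_{k+1})+p_k\\
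\ge b\,(v_{k+2}-v_{k+1}+m_k-K-1).
\end{multline*}
If $p_k=0$, then $v_{k+2}-\min B_k\le K$, so the right side is not positive. Otherwise $p_k\ge2^{-m_k-m_{k+1}}$, and the left side is at least $4^{-m-1}\max(1,d(m_k))\ge b(m_k-1)$. This suffices because $v_{k+2}-v_{k+1}\le K$.

By Lemma~\ref{links}(a), $-\ln P\ge\sum p_k$. Summing over $k$ and using (\ref{total}) and Lemma~\ref{ell}(b), we get
$$
L_q(U)+(\Delta-b)(q-|U|)\ge bq-O_K(1).
$$
Hence $g(\rho)\ge b-(\Delta-b)\mu/\omega=\chi(\mu)/\omega$.
\eop

For the other densities, we construct supporting lines of $g$. Given $\lambda>0$, let $c^*$ be the integer with $2^{-2-c^*}<\lambda\le2^{-1-c^*}$, and put
\begin{align*}
u&=K-c^*,\qquad\sigma=\lambda u,\\
\alpha&=\sigma-2^{-1-c^*}=\max_{n\in\Z}\big(\lambda(K-n)-2^{-1-n}\big).
\end{align*}
Call $\lambda$ \emph{valid} if $u\ge C_0$ and $\sigma\le1/C_0$, where $C_0$ is a large absolute constant. From now on, $o(1)$ denotes a quantity that tends to 0 as $C_0\to\infty$, uniformly in $K$, $U$ and valid $\lambda$. For valid $\lambda$, define
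\begin{equation}\label{beta}
\beta=\min\frac{\Lambda(\mu,r)+\alpha\mu}{K-\mu-r},
\end{equation}
the minimum being over $\mu\ge1$ and $r\ge2$ with $\mu+r<K$. Finally, put
$$
a(n)=2^{-1-n}/\sigma,\qquad M_0=\min_{n\in\Z}\big(n+2a(n)\big).
$$
Then
\begin{equation}\label{scales}
\begin{split}
M_0&=\log_2(1/\sigma)+O(1),\\
c^*&=M_0+\log_2u+O(1).
\end{split}
\end{equation}
In particular, $a(n)\asymp1$ when $n=M_0+O(1)$.

\begin{proposition}\label{support}
For valid $\lambda$, we have $\beta/\lambda=M_0+o(1)$, and
$$
g(\rho)\ge\beta\rho-\alpha(1-\rho)\quad\text{for all }\rho\in[0,1-1/K].
$$
\end{proposition}

\pf Consider a link of threshold $c^*$ between intervals of sizes $m,m'=M_0+O(1)$, in a chain whose failure probabilities are all $O(M_0\sigma)$. There are at most $m$ pairs of each span. By (\ref{pk}) and Lemma~\ref{links}(b), including this link in a set $I$ increases $-\ln P(I)$ by at most
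\begin{equation}\label{close}
m2^{-1-c^*}\big(1+O(M_0\sigma)\big)=(\sigma-\alpha)m+o(\sigma).
\end{equation}
Let $m$ attain the minimum defining $M_0$, and take $(\mu,r)=(m,c^*-m)$ in (\ref{beta}). We get $\beta u\le\chi(m)+\sigma m+o(\sigma)$, that is, $\beta/\lambda\le M_0+o(1)$.

For the moment, let $M$ be any number with $M_0-1\le M\le M_0+o(1)$. Give position $t$ the weight
$$
w(t)=\begin{cases}\ell_t+\alpha-\lambda(K-N(t)),&t\in V,\\ \lambda(N(t)-M),&t\in U.\end{cases}
$$
Let $\Psi(t)=\sum_{s\in V\cap(t,t+K]}(t+K+1-s)$. The increment $\Psi(t)-\Psi(t-1)$ equals $N(t)-K$ on $V$ and $N(t)$ on $U$. Hence, on an interval $I=(s,s']$,
\begin{multline}\label{tele}
\sum_{t\in I}w(t)=\sum_{t\in I}\ell_t+\alpha|V\cap I|-\lambda M|U\cap I|\\
+\lambda\big(\Psi(s')-\Psi(s)\big).
\end{multline}
By (\ref{total}), the bound $g(\rho)\ge\lambda M\rho-\alpha(1-\rho)$ follows if the total weight of $(-2K,q+2K]$ is non-negative for every $U$.

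Number the data positions consecutively. Let $N_i$ be the value of $N$ at the $i$th one. The \emph{run} of the index $i$ is the possibly empty run of reserved positions immediately after it; write its length as $\theta_iu$. The \emph{balance} $b_i$ is the weight of the data position and its run, divided by $\sigma$. Then $N$ does not decrease along a run, $N_{i-1}\le N_i+1$, and
\begin{equation}\label{mass}
\sum_{s=0}^{N_i-1}\theta_{i+s}\le\frac{K-N_i}u=1+\frac{M-N_i}u+o(1).
\end{equation}

Put $J=\lfloor\frac14\min(M_0,\log_2u)\rfloor$, which tends to infinity with $C_0$. By Lemma~\ref{ell}(a), a data position with $N(t)=n$ has weight at least
$$
2^{-1-n}-2^{-1-c^*}-\lambda(c^*-n)\ge0 .
$$
For $n\le M+J+2$, this is $(1-o(1))2^{-1-n}$. Thus $b_i\ge\theta_i(N_i-M)$ always, and
\begin{equation}\label{bal}
b_i\ge(1-o(1))a(N_i)-\theta_i(M-N_i)
\end{equation}
when $N_i\le M+J+2$. Since $a(N_i)$ grows exponentially in $M-N_i$, (\ref{mass}) and (\ref{bal}) give an absolute constant $d_0\ge1$ such that $N_i<M-d_0$ implies $b_i\ge3d_0$. Call such an index \emph{deep}.

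Call $i$ \emph{heavy} if $b_i<0$. By the definition of $M_0$, we have $M-n\le(2+o(1))a(n)$ for all integers $n$. So a heavy index satisfies
$$
M-d_0\le N_i<M,\quad\theta_i\ge\tfrac12-o(1),\quad b_i\ge-2d_0 .
$$
For the same reason, a non-heavy index with $N_i\le n\le M+J+2$ satisfies
\begin{equation}\label{light}
b_i\ge(1-2\theta_i-o(1))\,a(n).
\end{equation}

By (\ref{mass}), any $2J+1$ consecutive indices include at most two heavy ones. If they include two, both have $\theta=\frac12+o(1)$ and balance at least $-o(1)$. A \emph{leader} is a heavy index $i$ such that $i-J,\ldots,i-1$ are not heavy. Its \emph{territory} consists of $i-J,\ldots,i$, together with the heavy index in $(i,i+J]$ if there is one. Territories are disjoint and contain all heavy indices. Let $W_i$ be the sum of the balances in the territory of $i$.

The rest of the proof consists of three claims. The first says that a territory has at most a small deficit. The second finds a definite surplus wherever a sequence of nearly balanced territories ends. The third shows that deficits do not accumulate along such a sequence.

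\smallskip\noindent
\emph{Claim 1\/}: Let $i$ be a leader and $m=N_i$. If its territory contains a deep index, then $W_i\ge1/2$. Otherwise,
$$
W_i\ge(1-\theta_i)a(m)+\theta_i(M_0-M)-o(1).
$$

\noindent
\underline{\emph{Proof of Claim 1\/}}: In the first case, $W_i\ge3d_0-2d_0-o(1)$. In the second, (\ref{mass}) at $i-J$ gives $\sum_{s=1}^J\theta_{i-s}\le1-\theta_i+o(1)$. Apply (\ref{light}) to $i-s$ with $n=m+s$ to get
\begin{equation}\label{pred}
\begin{split}
\sum_{s=1}^Jb_{i-s}&\ge\sum_{s=1}^J(1-2\theta_{i-s})2^{-s}a(m)-o(1)\\
&\ge\theta_ia(m)-o(1).
\end{split}
\end{equation}
Add (\ref{bal}), and use $M_0-m\le2a(m)$.

\smallskip
If $M=M_0-\eps$ for a fixed $\eps\in(0,1]$, then Claim 1 makes every $W_i$ positive once $C_0$ is large. So $g(\rho)\ge\lambda M\rho-\alpha(1-\rho)$ for all $\rho$, and Proposition~\ref{achieve} gives $\beta\ge\lambda M$. This proves $\beta/\lambda=M_0+o(1)$. \emph{From now on we take $M=\beta/\lambda$.}

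Put $H=\lfloor M\rfloor+2$. Call a leader $i$ a \emph{gate} if $W_i<\eps_0$, where $\eps_0\le\min(1/2,\,0.7a(H))$ is a small positive absolute constant. If $\eps_0$ is small enough, every gate has these properties:
\begin{enumerate}
\item[(i)] $\theta_i\ge0.9$;
\item[(ii)] $N=N_i$ on the first $\lceil0.8u\rceil$ positions of its run;
\item[(iii)] $N_{i-s}\ge\min(H,N_i+s)$ for $0\le s\le J$.
\end{enumerate}
Property (i) follows from Claim 1. Each position of the run with $N>N_i$ improves (\ref{bal}) by $1/u$, which gives (ii). If (iii) fails at $s$, we can use $n=\min(H,N_i+s)-1$ in (\ref{light}), and this improves (\ref{pred}) by at least $0.7a(H)$.

For a gate $i$, put $i'=i+N_i$. By (i) and (\ref{mass}), every index strictly between $i$ and $i'$ has $\theta\le0.1+o(1)$, and so is not heavy. Say that $i$ is \emph{joined} to $i'$ if $i'$ is a gate and
\begin{equation}\label{joined}
N_{i'-s}\ge\min(H,N_{i'}+s)\qquad(0\le s<N_i).
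\end{equation}
A \emph{surplus} is either the territory of a leader that is not a gate, or an index outside all territories with balance at least $\eps_0$. In both cases its weight is at least $\eps_0\sigma$.

\smallskip\noindent
\emph{Claim 2\/}: If a gate $i$ is not joined to $i'$, then $i$ is the last heavy index before some surplus.

\smallskip\noindent
\underline{\emph{Proof of Claim 2\/}}: For $t\in U$, the equality $N(t)=N(t-1)$ means that $t+K\in U$. So (ii) gives $\theta_{i'}\ge0.8$.

Suppose that $i'$ is heavy. Then it is a leader, and we are done unless it is a gate. If it is a gate, then (\ref{joined}) fails for some $s$, and $s>J$ by (iii). The index $i'-s$ lies in no territory, and its balance is at least $0.7a(H)$ by (\ref{light}).

Suppose that $i'$ is deep. Then either $i'$ or the territory containing it is a surplus.

In the remaining case, (\ref{mass}) at $i'$ shows that $(i',i'+J]$ contains no heavy index. So $i'-1$ and $i'$ lie in no territory. If $N_{i'}\ge M+1$, then $b_{i'}\ge0.8$. Otherwise $N_{i'-1}\le H$, and $b_{i'-1}\ge0.7a(H)$ by (\ref{light}).

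\smallskip\noindent
\emph{Claim 3\/}: Fix $\eps_1\in(0,\eps_0)$. Let $v_1,\ldots,v_n$ be the positions of gates, each joined to the next, where the first and the last have $W<\eps_1$. Then the interval from the start of the first territory to the end of the last run has weight at least $-(O(\eps_1)+o(1))\sigma$, independently of $n$.

\smallskip\noindent
\underline{\emph{Proof of Claim 3\/}}: The $v_k$ define greedy blocks $B_1,\ldots,B_n$ with $M-d_0\le m_k\le H-2$. By (\ref{joined}), all pairs of span at most $H$ are near. In particular, $p_k=O(M\sigma)$. We shall replace these blocks by a chain in $\cL_n$.

Let $e_k$ be the average of $|U\cap(v_k,s]|$ over $s\in B_k$. For $k<n$, put
$$
u_k=|U\cap(v_k,v_{k+1}]|+e_{k+1}-e_k .
$$
Fix $k$, and write $m=m_k$, $m'=m_{k+1}$. Then $u_k=\int_0^1d(x)\,dx$, where $d(x)$ is the number of reserved positions between the $\lceil mx\rceil$th element of $B_k$ and the $\lceil m'x\rceil$th element of $B_{k+1}$.

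For $H\le s<m+m'$, there are $\nu=\nu_s=m+m'-s$ pairs of span $s$, and $\nu<\min(m,m')$. Their ranks are $(l,\,m'-\nu+l)$ for $1\le l\le\nu$. Let $\xi_s$ be the fraction of them that are near. If the $l$th pair is near, it encloses at most $K-s$ reserved positions. Then $d(x)\le K-s$ on the real interval
$$
\Big(\frac{l-1}m,\ 1-\frac{\nu-l}{m'}\Big]\ \supseteq\ \Big(\frac{l-1}\nu,\ \frac l\nu\Big].
$$
At each endpoint other than 0 and 1, the first interval extends beyond the second by at least $M^{-2}$. So the set $\{d\le K-s\}$ has measure at least $\xi_s$, and at least $\xi_s+M^{-2}$ if $0<\xi_s<1$. Since $\xi_H=1$, it follows that
\begin{equation}\label{drift}
K-u_k\ge H+\sum_{s>H}\xi_s .
\end{equation}
Call the link \emph{mixed} if $0<\xi_s<1$ for some $s$, and \emph{pure} otherwise. For a mixed link, $M^{-2}$ can be added to the right side of (\ref{drift}).

For a pure link, put $c_k=H+\sum_{s>H}\xi_s$. The far pairs are exactly those of span greater than $c_k$, and $u_k\le K-c_k$.

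For a mixed link, put $t_s=e^{\chi(m)+\chi(m')}\nu_s2^{-1-s}$, with $t_s=0$ for $s\ge m+m'$. Then $p_k=\sum_{s>H}(1-\xi_s)t_s$ and $t_{s+1}\le t_s/2$. Let $c_k\ge H$ be the least integer with $t_{c_k+1}\le\beta$. A link of threshold $c_k$ fails with probability $p'_k=\sum_{s>c_k}t_s\le2\beta$, and
$$
p_k+\beta\sum_{s>H}\xi_s\ge\sum_{s>H}\min(t_s,\beta)=p'_k+\beta(c_k-H).
$$
The strengthened form of (\ref{drift}) now gives
\begin{equation}\label{gain}
p_k-\beta u_k\ge p'_k-\beta(K-c_k)+\beta M^{-2}.
\end{equation}

The sizes $m_k$ and thresholds $c_k$ define a chain in $\cL_n$. Let $P'$ be the probability that none of its links fails. Let $P_0$ be the probability that no pure link fails; it is the same for the blocks and for the chain. Distinct maximal runs of pure links are independent, so Lemma~\ref{links} gives
\begin{align*}
-\ln P&\ge-\ln P_0+\sum_{\text{mixed}}p_k,\\
-\ln P'&\le-\ln P_0+\sum_{\text{mixed}}\big(p'_k+O(\beta M\sigma)\big).
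\end{align*}
By (\ref{scales}), $M\sigma=o(M^{-2})$. So the gain in (\ref{gain}) absorbs each error term, and we obtain the exact inequality
$$
-\ln P-\beta\sum_{k<n}u_k\ge-\ln P'-\beta\sum_{k<n}(K-c_k).
$$

Repeat the chain periodically, connecting successive copies by a link of threshold $c_n=c^*$. By Proposition~\ref{convex}(c) and (\ref{beta}), its value of $E$ per period is at least $\sum_{k\le n}(\beta(K-c_k)-\alpha m_k)$. (This is trivial if the mean threshold is at least $K$.) Bound the contribution of the connecting link by (\ref{close}) with $m=m_n$. Since $\beta u=\sigma M$, we conclude that
\begin{multline}\label{cycle}
\sum_{k\le n}\chi(m_k)-\ln P+\sum_{k<n}(\alpha m_k-\beta u_k)\\
+\sigma(m_n-M)\ge-o(\sigma).
\end{multline}

It remains to compare (\ref{cycle}) with the weight. By Claim 1, the two end gates have $\theta=1+O(\eps_1)+o(1)$. By (\ref{pred}), the first territory, up to and including $v_1$, has weight at least
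$$
\big((1+\theta)a(m_1)-o(1)\big)\sigma\ge\chi(m_1)-(O(\eps_1)+o(1))\sigma .
$$
The run after $v_n$ has weight at least $\sigma(m_n-M)-o(\sigma)$. By (\ref{tele}) and Lemma~\ref{ell}(b), the interval $(v_1,v_n]$ has weight at least
$$
\sum_{k=2}^n\chi(m_k)-\ln P+\sum_{k<n}(\alpha m_k-\beta u_k)+\lambda(\Phi_n-\Phi_1),
$$
where $\Phi_k=\Psi(v_k)+Me_k$. Now $\Psi(v_k)=m_k(K-e_k)-m_k(m_k-1)/2$. Hence, up to a term independent of $k$,
$$
\Phi_k=(m_k-M)(K-M-e_k)+O(1).
$$
At the end gates, $\theta u\le e_k\le K-m_k$, so $|K-M-e_k|\le(O(\eps_1)+o(1))u$. Thus $\lambda|\Phi_n-\Phi_1|\le(O(\eps_1)+o(1))\sigma$. Adding the three weights and using (\ref{cycle}) proves the claim.

\smallskip
Choose $\eps_1$, and then $C_0$, so that the bound in Claim 3 is at least $-\eps_0\sigma$. In each maximal sequence of joined gates, apply Claim 3 between the first and last gates with $W<\eps_1$, if there are any. The resulting intervals are disjoint. Outside them, every territory and every remaining index has non-negative weight. By Claim 2, each maximal sequence is followed by its own surplus, which lies outside these intervals and pays for the deficit of that sequence. The total weight is therefore non-negative.
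\eop

\noindent\emph{Proof of Theorem~\ref{main}\/}: For valid $\lambda$, let $\cT_\lambda$ be the set of minimizers in (\ref{beta}). It is compact, and it is convex by Proposition~\ref{convex}(a). Take $(\mu,r)\in\cT_\lambda$, and define $\rho,\omega$ by (\ref{mur}). Propositions~\ref{achieve} and~\ref{support} give
\begin{equation}\label{touch}
g(\rho)=\Lambda(\mu,r)/\omega=\beta\rho-\alpha(1-\rho),
\end{equation}
so $f(\rho)=h(\rho,\omega)$. The densities arising from $\cT_\lambda$ form an interval. Since $\alpha$ and $\Lambda$ are continuous, this interval depends upper semicontinuously on $\lambda$. So, as $\lambda$ runs over a compact interval of valid values, the densities obtained fill an interval.

To locate them, suppose that $\lambda/2$ and $2\lambda$ are also valid. Replacing $\lambda$ by $2^{\pm1}\lambda$ changes $\alpha/\lambda$ by $\pm1$, and changes $M=\beta/\lambda$ by $\mp1+o(1)$. Comparing Proposition~\ref{support} at these two values with (\ref{touch}), we get
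$$
2^{\mp1}g(\rho)/\lambda\ge g(\rho)/\lambda\mp1-o(1).
$$
Hence $g(\rho)\asymp\lambda$. Dividing (\ref{touch}) by $\lambda$ and using (\ref{scales}), we find
\begin{equation}\label{where}
\begin{split}
\rho\,(u+M)&=u+O(1),\\
u+M&=K-\log_2u+O(1).
\end{split}
\end{equation}
Therefore $u\asymp\rho K$, and
$$
g(\rho)\asymp2^{u-K}\asymp2^{-(1-\rho)K}(\rho K)^{-\rho}.
$$

Let $K$ be large. The valid values of $\lambda$ form an interval. Near its lower end $u$ is bounded, and near its upper end $M$ is bounded. By (\ref{where}), we have proved the theorem for $C_1/K\le\rho\le1-C_1/K$, with $C_1$ absolute. Proposition~\ref{high} covers $1-C_1/K\le\rho\le1-1/K$, where both sides of the asserted estimate are of order $1/K$. Finally, take $C\ge C_1$ so large that the statement is empty for the remaining values of $K$.
\eop

\section{Optimal Periods\label{periods}}

Since the forbidden word has length $K$, one might expect period $K$ to be best. A set of period $K$ and density $\rho$ has $N(t)=(1-\rho)K$ for all $t$. By Lemma~\ref{ell}(a), it loses at least $(1-\rho)2^{-1-(1-\rho)K}$ per position. For $\rho$ bounded away from 0 and 1, Theorem~\ref{main} shows that this exceeds the least possible loss by a factor of order at least $K^\rho$. The next theorem identifies the right period.

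\begin{theorem}\label{period}
Let $K$ be sufficiently large, and let $I_K$ be the range $C/K\le\rho\le1-3(\log_2K)/K$. For each $\rho\in I_K$, there is exactly one $\omega=\omega(\rho)\le K-2$ with $h(\rho,\omega)=f(\rho)$. The function $\omega(\rho)$ is continuous on $I_K$, and
$$
\omega(\rho)=K-\log_2(\rho K)+O(1).
$$
\end{theorem}

\pf By the preceding proof, $\rho$ arises from some $\cT_\lambda$ for which (\ref{where}) holds. It follows that $M\ge2\log_2K$, so $\nu=2M-c^*$ lies between $M/3$ and $M$. Write $c=\mu+r$. Then $\cT_\lambda$ is the set of minimizers of the convex function
$$
G=\Lambda(\mu,r)+\alpha\mu+\beta c\qquad(\mu\ge1,\ r\ge2).
$$

Consider the box $|\mu-M|\le R$, $|c-c^*|\le R$, where $R$ is a constant. For large $C_0$, it lies in $\{2<r<\mu-2\}$. In the chains $\lfloor z_n(\mu,r)+\phi\one\rfloor$, each size is a rounding of $\mu$ with mean $\mu$, and each threshold is a rounding of $c$ with mean $c$. By (\ref{pk}), $p_k=\nu2^{-1-c_k}+O_R(\lambda)$. Lemma~\ref{links} shows that $-\ln P$ differs from $\sum p_k$ by $O_R(\beta^2)=O_R(\lambda)$ per link. Thus, on the box,
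$$
G=\big(\chi(\mu)+\alpha\mu\big)+\big(\nu\gamma(c)+\beta c\big)+O_R(\lambda),
$$
where $\gamma$ is the linear interpolation of $n\mapsto2^{-1-n}$.

We have $\alpha\asymp\sigma\asymp2^{-M}$ and $\beta\asymp\nu2^{-c^*}$. Choose the absolute constant $R$ large. Then the first bracket at $\mu=M\pm R$ exceeds its value at $M$ by at least $\sigma$. Likewise, the second bracket at $c=c^*\pm R$ exceeds its value at $c^*$ by at least $\beta$. Since $\lambda=o(\min(\sigma,\beta))$, no boundary point minimizes $G$ on the box. By convexity, $\cT_\lambda$ lies inside the box. Hence $r=\log_2u+O(1)=\log_2(\rho K)+O(1)$ on $\cT_\lambda$.

The function $\Lambda$ is affine on $\cT_\lambda$, so $r$ is constant there by Proposition~\ref{convex}(b). Any $\omega\le K-2$ with $h(\rho,\omega)=f(\rho)$ satisfies (\ref{touch}), and so gives a point of $\cT_\lambda$. This proves uniqueness. Continuity follows from uniqueness, compactness, and the continuity of $h$ and $f$.
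\eop

\begin{corollary}\label{exposed}
For every sufficiently large $j$, the following hold for MTR$(j)$.

(a) The graph of $f$ has uncountably many exposed points. In particular, $f$ is not piecewise linear.

(b) For uncountably many real $s$, no periodic set of reserved positions attains $\max_\rho(f(\rho)+s\rho)$.

(c) For every $T$, there is a density $\rho$ at which time-sharing sets of period at most $T$ falls short of $f(\rho)$.
\end{corollary}

\pf By Theorem~\ref{period}, for large $K$ the function $\omega(\rho)$ is continuous and non-constant, so it takes uncountably many values. For each value, choose a density $\rho\in I_K$ at which it is taken, and a supporting line (\ref{touch}) at $\rho$. This line meets the graph of $g$ over an interval of densities. If $\rho'\in I_K$ lies in that interval, then $(\rho',\omega(\rho'))$ gives a point of the same $\cT_\lambda$, so $\omega(\rho')=\omega(\rho)$.

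The intervals chosen for distinct values are therefore disjoint within $I_K$. All but countably many of them must be single irrational points. This proves (a). It also proves (b), because a periodic set has rational density. Finally, there are only finitely many sets of period at most $T$, and time-sharing among them gives a piecewise linear function. So (c) follows from (a).
\eop

In summary, for $\rho\ge C/K$ the best placement of unconstrained positions in MTR$(j)$ is described by one real parameter, its period. Rational values of this parameter give PFT's, but for a single fixed large $j$, the optimal values fill an interval. We have not determined $f$ for $\rho<C/K$. In that range the deficits and surpluses in Proposition~\ref{support} are no longer separated, and we do not know whether rotation sets remain optimal.

\end{document}
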